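# A short proof of Ratsaby's bound for Boolean functions with long runs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratsaby proved a version of Sauer's lemma for Boolean functions that are constant on long intervals. His proof combines shifting, compound Poisson approximation by the Stein–Chen method, and a Chernoff estimate. We obtain the same theorem, with a smaller bound, from one observation: a set shattered by the associated difference functions must miss a long interval. A union bound then counts these sets. The proof is self-contained and uses no probability.

Keywords: Boolean functions, VC-dimension, shattered sets

## 1 Introduction

Write $[n]=\{1,\dots,n\}$, and let $2^{[n]}$ be the set of functions from $[n]$ to $\{0,1\}$. A set $A\subseteq[n]$ is *shattered* by a class $\mathcal H\subseteq 2^{[n]}$ if every function $A\to\{0,1\}$ is the restriction of a member of $\mathcal H$. The largest size of a shattered set is the Vapnik–Chervonenkis dimension $\mathrm{VC}(\mathcal H)$. By Sauer's lemma [7, 8, 9], a class of dimension $d$ has at most

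$$\mathbb S(n,d)=\sum_{i=0}^d\binom ni$$

members.

Ratsaby [5] studied how many of these members can have long constant stretches. The *width* $\omega_h(x,y)$ is the largest $a\ge0$ such that $\{x-a,\dots,x+a\}$ lies in $[n]$ and $h$ equals $y$ throughout it. It is $-1$ if $h(x)\ne y$. For a sample $\zeta=((x_j,y_j))_{j=1}^{\ell}\in([n]\times\{0,1\})^\ell$, put $\omega_\zeta(h)=\min_j\omega_h(x_j,y_j)$. The class to be counted is

$$\mathcal H_N(\ell)=\{h\in\mathcal H:\ \omega_\zeta(h)>N\text{ for some sample }\zeta\text{ of length }\ell\}.\tag{1}$$

The corresponding problem for a fixed sample is treated in [4], and widths of functions on real intervals are studied in [2, 6].

The only earlier proof we know of the bound on $|\mathcal H_N(\ell)|$ is the original one in [5]. It first uses shifting to reduce the problem to counting binary sequences with many runs. It then approximates the number of runs by a compound Poisson variable, and estimates a truncation error, three Stein–Chen error terms and a tail probability.

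We keep Ratsaby's difference functions and his idea of reducing to small sets that miss an interval. We make this reduction directly from Pajor's lemma [3], whose standard short proof is included. The new point is that a union bound at this stage is already smaller than one of the error terms in [5], so the entire approximation argument can be omitted. Section 2 states the result and Section 3 proves it.

## 2 Main Result

Following [5], set $h(0)=0$ and define the *difference function* of $h$ on $[n]$ by

$$\delta_h(x)=\begin{cases}1&\text{if }h(x)=h(x-1),\\0&\text{if }h(x)\neq h(x-1).\end{cases}$$

The values $h(1),h(2),\dots$ can be recovered successively from $\delta_h$, so $h\mapsto\delta_h$ is a bijection of $2^{[n]}$. Put $\mathrm{VC}_\Delta(\mathcal H)=\mathrm{VC}(\{\delta_h:h\in\mathcal H\})$.

Write $(a)_+=\max\{a,0\}$ and $(r)_k=r(r-1)\cdots(r-k+1)$, with $(r)_k=0$ for $k>r$. The bound in [5, Theorem 1] is

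$$\mathfrak b_d^{(\ell,N)}(n)=\sum_{i=0}^d\binom ni\,\eta(n,2(N+1),\ell,n-i),\tag{2}$$

where

$$\begin{aligned}\eta(n,k,\ell,r)={}&\left(\frac{(r-k+1)_+}{n-k}\right)^{\ell}e^{\lambda(\gamma-1)}\\&+(n-k+1)\frac{p^{k-1}}q\left(\frac{2p^{k-1}}q\left(\frac pq+k+1\right)+1\right)+\frac{(r)_{n/2}}{(n)_{n/2}}\end{aligned}\tag{3}$$

and

$$p=\frac rn,\quad q=1-p,\quad\lambda=(n-r+1)\frac{(r)_k}{(n)_k},\quad\gamma=\frac{2(n-r)(n-k)(r-k+1)}{(n/2+1)(r-k)}.$$

Formula (3) requires $k<n$. Its first summand is singular at $r=k$, and its second at $r=n$. In those cases the singular summand may be read as $+\infty$ or given any nonnegative value. For odd $n$, the index $n/2$ may be rounded either way. Our proof is valid under all these choices.

**Theorem 1** *Let $1\le d,\ell\le n$, $N\ge0$ and $k=2(N+1)$. Let $\mathcal H\subseteq2^{[n]}$ satisfy $\mathrm{VC}_\Delta(\mathcal H)=d$. If $k\ge n$, then $\mathcal H_N(\ell)$ is empty. If $k<n$, then*

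$$|\mathcal H_N(\ell)|\ \le\ 1+(n-k+1)\sum_{i=1}^d\binom{n-k}i\ \le\ \mathfrak b_d^{(\ell,N)}(n).\tag{4}$$

The inequality between the outer terms is Ratsaby's theorem. The second inequality holds term by term in $i$ and does not rely on the singularities of (3).

The middle expression is within a factor $n-k+1$ of the best possible bound. To see this, let $\mathcal H$ consist of all $h$ for which $\delta_h$ has at most $d$ zeros, so that $\mathrm{VC}_\Delta(\mathcal H)=d$. Exactly $\mathbb S(n-k,d)$ of these functions have $\delta_h=1$ on $\{2,\dots,k+1\}$. Each is constant on $\{1,\dots,k+1\}$, so the sample consisting of $\ell$ copies of $(N+2,h(1))$ places it in $\mathcal H_N(\ell)$. Hence, for $k<n$,

$$\mathbb S(n-k,d)\ \le\max_{\mathrm{VC}_\Delta(\mathcal H)=d}|\mathcal H_N(\ell)|\ \le\ (n-k+1)\,\mathbb S(n-k,d).\tag{5}$$

## 3 Proof of Theorem 1

Let $\mathrm{sh}(\mathcal F)$ denote the family of sets shattered by $\mathcal F$. The following lemma is due to Pajor [3]; see also [1]. We give the usual inductive proof.

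**Lemma 1** *Every $\mathcal F\subseteq2^{[n]}$ satisfies $|\mathcal F|\le|\mathrm{sh}(\mathcal F)|$.*

*Proof:* We use induction on $|\mathcal F|$. A nonempty class shatters $\emptyset$, which settles the case $|\mathcal F|\le1$. Otherwise, choose a point $x$ at which two members differ, and split $\mathcal F$ into the smaller classes $\mathcal F_y=\{f\in\mathcal F:f(x)=y\}$, $y=0,1$. A set $A$ shattered by either class omits $x$ and is shattered by $\mathcal F$. If both classes shatter $A$, then $\mathcal F$ also shatters $A\cup\{x\}$. Therefore

$$|\mathrm{sh}(\mathcal F)|\ge|\mathrm{sh}(\mathcal F_0)|+|\mathrm{sh}(\mathcal F_1)|\ge|\mathcal F_0|+|\mathcal F_1|=|\mathcal F|.\qquad\square$$

### 3.1 Counting the shattered sets

Every $h\in\mathcal H_N(\ell)$ is constant on some $2(N+1)+1=k+1$ consecutive points of $[n]$. This is impossible if $k\ge n$, so assume $k<n$. Then each member of

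$$\mathcal F=\{\delta_h:h\in\mathcal H_N(\ell)\}$$

equals $1$ on some interval of $k$ points.

Let $A$ be shattered by $\mathcal F$. Since $\mathrm{VC}_\Delta(\mathcal H)=d$, we have $|A|\le d$. Some member of $\mathcal F$ is $0$ throughout $A$, and that same member is $1$ on an interval of $k$ points. So *$A$ is disjoint from an interval of $k$ points*.

There are $n-k+1$ such intervals in $[n]$, and each is disjoint from $\binom{n-k}i$ sets of size $i$. Counting the empty set once and applying Lemma 1, we get

$$|\mathcal H_N(\ell)|=|\mathcal F|\le|\mathrm{sh}(\mathcal F)|\le1+(n-k+1)\sum_{i=1}^d\binom{n-k}i.$$

This is the first inequality in (4).

### 3.2 Comparing the bounds

All three summands of (3) are nonnegative. The third equals $1$ at $r=n$, so the term $i=0$ of (2) is at least $1$.

For $1\le i\le d$, take $r=n-i$, so that $p=1-i/n$ and $q=i/n\in(0,1]$. If $i\le n-k$, then

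$$\binom{n-k}i=\binom ni\prod_{j=0}^{k-1}\left(1-\frac i{n-j}\right)\le\binom ni p^k.$$

If $i>n-k$, the same bound holds because $\binom{n-k}{i}=0$. The second summand of (3) is at least $(n-k+1)p^{k-1}/q$, and $p^k\le p^{k-1}/q$. Thus

$$(n-k+1)\binom{n-k}i\le\binom ni(n-k+1)p^k\le\binom ni\,\eta(n,k,\ell,n-i).$$

Summing over $1\le i\le d$ and adding the term $i=0$ gives the second inequality in (4). This proves Theorem 1. $\square$

## 4 Conclusion

Ratsaby's bound follows by counting the sets of size at most $d$ that miss an interval of $2(N+1)$ points. By (5), the width condition has the same effect on Sauer's bound as deleting $2(N+1)$ points from the domain, up to a factor of at most $n$.

Definition (1) allows repeated sample points. If the points are required to be distinct, as the argument in [5] implicitly assumes, the class can only shrink and Theorem 1 still applies. In that case each shattered set misses at least $\ell$ different intervals, so each nonempty one is counted at least $\ell$ times in Section 3.1. The factor $n-k+1$ in (4) then improves to $(n-k+1)/\ell$.

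## Bibliography

[1] R. P. Anstee, L. Rónyai, and A. Sali. Shattering news. *Graphs and Combinatorics*, 18:59–73, 2002.

[2] M. Anthony and J. Ratsaby. Maximal width learning of binary functions. *Theoretical Computer Science*, 411(1):138–147, 2010.

[3] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Travaux en Cours 16. Hermann, Paris, 1985.

[4] J. Ratsaby. A constrained version of Sauer's lemma. In *Mathematics and Computer Science III: Algorithms, Trees, Combinatorics and Probabilities*, pages 543–551. Birkhäuser, 2004.

[5] J. Ratsaby. On the VC-dimension and Boolean functions with long runs. Version of April 30, 2006. Short version at the Second International Workshop on Boolean Functions, Cryptography and Applications (BFCA'06).

[6] J. Ratsaby. On the complexity of binary samples. arXiv:0801.4794, 2008.

[7] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

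[8] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.

[9] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.
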